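# The exact cost of adjusting for multiplicities through the prior when Gaussian tests are dependent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian model choice adjusts for multiplicity through prior model probabilities. The limits of this approach are determined for linear hypotheses about a Gaussian mean with known variance, when the familywise error rate must be at most $\alpha$ at every parameter value and power is measured in the worst case. A fixed, arbitrarily correlated family of hypotheses is tested in one or more independent groups, with $p$ hypotheses in all and $p/\alpha\to\infty$. Under the best of all priors, the detection boundary of the highest-probability model is exactly $\Lambda$ times that of Bonferroni's method. Here $\Lambda$ is the supremum of the lengths of paths of successive projections onto the null hyperplanes. It equals $1$ under independence, $1+2|\rho|$ for two tests with correlation $\rho$, and $k-1$ for all pairwise comparisons of $k$ equally precise means. The lower bound also covers posterior draws and information criteria. When $\alpha\to0$, the same constant governs inclusion probabilities that are thresholded at a fixed value and must tend to one on signals. The cost disappears if the loss function is adjusted too. In a banded regression design of bounded condition number, every highest-probability model of level $\alpha$ has power barely above $\alpha$ against some coefficient that is exponentially large in $\sqrt p$.

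KEY WORDS: Variable selection; prior model probabilities; multiple testing; familywise error; dependence; products of projections.

ABBREVIATED TITLE: The cost of adjusting through the prior.

## 1 Introduction

A Bayesian analysis can respond to multiplicity through the loss function, as in Duncan (1965) and Müller, Parmigiani, and Rice (2007), or through the prior. The second route is attractive because the posterior distribution may then be read at face value. Spitzner (2014) develops it for variable selection with independent components, calibrating the odds against each additional signal by the current number of non-signals. He closes by raising the dependent case and partition analysis as the next problems. Other constructions appear in Scott and Berger (2010), Womack, Taylor-Rodríguez, and Fuentes (2025), Womack and Taylor-Rodríguez (2026), and Berger, García-Donato, and Pericchi (2026).

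Behind these proposals is a common question: when the tests are dependent, how well can the *best* prior protect against false signals while retaining power? Chang and Berger (2016) propose Bayesian procedures as a route to powerful frequentist multiplicity control under dependence, and support the proposal when at most one signal is present. Fryer, Arning, and Wilson (2025) quantify the familywise error of model-averaged tests, pointwise in the parameter. They also show that, for their prior, a small correlated effect inflates the error. This is an instance of the non-uniformity described by Leeb and Pötscher (2005). Related deficiencies are known for the lasso and subset selection (Ji and Jin, 2012; Su, Bogdan, and Candès, 2017). These results concern particular procedures, and leave open whether a prior tailored to the dependence would remove the difficulty.

This article answers the question for Gaussian means with known variance, under error control at every parameter value. For any fixed family of linear hypotheses, possibly repeated in independent groups, the worst-case detection boundary of the highest-probability model is optimized over all priors. The optimum is a geometric constant $\Lambda$ times the Bonferroni boundary, so that $\Lambda^2$ times as many observations are needed. The constant exceeds one whenever the test in question is correlated with any other. The prior may be hierarchical, may couple the groups, and may depend on the design. An explicit proper prior attains the boundary for all hypotheses at once.

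Two tools are borrowed. Finiteness of $\Lambda$ belongs to the theory of products of projections (Aharoni, Duchet, and Wajnryb, 1984; Meshulam, 1996; Güntürk and Thao, 2019), and closely related convex geometry appears in Dupuis and Ishii (1991). The rank argument that handles a fixed error level comes from work on Sperner capacity (Calderbank *et al.*, 1993; Blokhuis, 1993; Alon, 1998).

Section 2 formulates the problem and states the theorems. Section 3 evaluates $\Lambda$ in standard designs, and Section 4 discusses the scope of the results. Proofs are collected in the appendix.

## 2 Multiplicity adjustment with dependent components

Fix unit vectors $v_1,\dots,v_m\in\mathbb R^d$, no two parallel, with span $V$. Write $H_j=v_j^\perp$ and $\rho_{ij}=\langle v_i,v_j\rangle$. The data are $Y=(Y_1,\dots,Y_M)$, where

$$Y_g\sim\mathcal N(\theta_g,I_d)\quad\text{independently},\qquad g=1,\dots,M.$$

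There are $p=mM$ hypotheses of "no signal," $H_{gj}:\theta_g\in H_j$. The $z$-statistic for $H_{gj}$ is $\langle v_j,Y_g\rangle$, and the $\rho_{ij}$ are the correlations among the $z$-statistics of a group. The value $M=1$ is allowed. Three cases guide the discussion.

- *Case 1:* In variable selection with a design $X$ of full column rank and unit error variance, $\theta=X\beta$, and $v_j$ is the normalized $j$'th column of $X(X^TX)^{-1}$. Then $\langle v_j,\theta\rangle$ is $\beta_j$ divided by its least-squares standard error.
- *Case 2:* In partition analysis of $k$ equally precise means (*e.g.*, Gopalan and Berry, 1998), the $v_j$ are the normalized pairwise contrasts.
- *Case 3:* In a Gaussian idealization of an adverse-event study such as that of Berry and Berry (2004), the groups are body systems, and event types are correlated within a system.

A *model* $F$ is an intersection of null hyperplanes in $(\mathbb R^d)^M$, the whole space included. Let $F^\circ$ be the set of parameters for which $F$ is the smallest model containing them. The model $F$ *flags* each hypothesis that does not contain it. A rule for flagging hypotheses has *level* $\alpha$ if, at every $\theta$, the probability that it flags some true hypothesis is at most $\alpha$. Set $u=\sqrt{2\log(p/\alpha)}$, and define the worst-case power

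$$\mathrm{Pow}_j(c)=\inf\big\{P_\theta[H_{gj}\text{ is flagged}]:\ 1\le g\le M,\ |\langle v_j,\theta_g\rangle|\ge cu\big\}.\tag{1}$$

The Bonferroni rule, which flags $H_{gj}$ when $|\langle v_j,Y_g\rangle|>u$, has level $\alpha$. It has $\mathrm{Pow}_j(c)\to1$ for every $c>1$ as $u\to\infty$, whatever the correlations.

### 2.1 Posterior model probabilities and score rules

Let $P_F$ denote orthogonal projection onto $F$. Under any prior $\Pi$ on $\theta$, the posterior probability of the model $F$ is proportional to

$$B_F(y)=\int_{F^\circ}\exp\{\langle y,\theta\rangle-\tfrac12|\theta|^2\}\,\Pi(d\theta),\tag{2}$$

which depends on $y$ only through $P_Fy$. The lower bounds for model choice use only this property.

A *score rule* selects the model that maximizes $S_F(P_FY,U)$, and flags what that model flags. The $S_F$ are arbitrary measurable functions with values in $[-\infty,\infty)$, the variable $U$ is auxiliary randomness independent of $Y$, and ties are broken by a fixed ranking of the models. The following are score rules.

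a. The highest-probability model under any prior, with $S_F=\log B_F$. This includes neutral-data calibrations, which amount to a choice of prior model probabilities.

b. A model drawn from the posterior, obtained by adding independent standard Gumbel variables to the $\log B_F$. Level $\alpha$ then means that the posterior probability of including a false signal has expectation at most $\alpha$.

c. Any criterion that subtracts a model-specific penalty from the maximized log-likelihood.

### 2.2 The projection length

Let $P_j$ be the projection of $\mathbb R^d$ onto $H_j$. A *projection path* from $x$ is a finite sequence $w_0=x$, $w_t=P_{j_t}w_{t-1}$, in which the hyperplanes may be used in any order and any number of times. Define

$$h(x)=\sup\sum_t|w_t-w_{t-1}|,\qquad \Lambda_j=h(v_j),\tag{3}$$

where the supremum is over all projection paths from $x$. The constant $\Lambda_j$ depends only on the correlations, and it cannot decrease when hypotheses are added.

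**Lemma 1.** *The function $h$ is a finite seminorm, it is a norm on $V$, and*

$$h(x)\ge|\langle v_j,x\rangle|+h(P_jx)\quad\text{for all }x\text{ and }j.\tag{4}$$

An informal two-variable argument shows why such paths matter. Suppose $\rho_{12}=\rho>0$, and measure the two $z$-statistics in units of $u$. Error control essentially forbids flagging a variable whose statistic lies in $[-1,1]$, so the null model is selected at $(1,-1)$. Now move the data along $v_2$ to $(1+2\rho,1)$. The second variable still may not be flagged, and neither of the two models that omit it has changed its score. The null model is therefore selected again, although the first statistic is now $1+2\rho$. With more variables, such moves compound.

### 2.3 The detection boundary

**Theorem 1.** *Fix $v_1,\dots,v_m$ and $\bar\alpha<1$. Let $M\ge1$ and $\alpha\in(0,\bar\alpha]$ vary along a sequence on which $p/\alpha\to\infty$.*

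*(i) For any score rules of level $\alpha$, and any $c<\Lambda_j$, one has $\limsup\mathrm{Pow}_j(c)<1$. This upper limit is at most $\bar\alpha+e^{-1}$, and it is zero if $\alpha\to0$.*

*(ii) There is a sequence of proper priors whose highest-probability model eventually has level $\alpha$, and has $\mathrm{Pow}_j(c)\to1$ for every $j$ and every $c>\Lambda_j$.*

The theorem covers a single arbitrary design with $\alpha\to0$, as well as many groups at a conventional fixed level. At $\alpha=0.05$, the limiting worst-case power below the boundary is less than $0.42$ for every prior.

The priors in part (ii) are independent across groups. Within a group, taking $V=\mathbb R^d$ for simplicity, they are

$$\Pi(d\theta)\ \propto\ \sum_F\exp\{b\,\kappa^{\operatorname{codim}F}-b\,h(\theta)\}\,\lambda_F(d\theta).\tag{5}$$

Here $\lambda_F$ is Lebesgue measure on $F$ (a unit mass if $F=\{0\}$), $b$ is slightly larger than $u$, and $\kappa$ is specified in the proof. As in Spitzner's rule, the reward for one more non-signal grows with the number already present. The prior within each model is also adapted to the dependence, through $h$.

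An analyst may instead threshold inclusion probabilities. The *threshold rule* flags $H_{gj}$ when $\Pi(H_{gj}\mid Y)<\tau$. It is the Bayes rule when a false signal costs $(1-\tau)/\tau$ times as much as a missed one, and $\tau=1/2$ gives the median probability model of Barbieri and Berger (2004). Say that the posterior *confirms* signals of type $j$ and size $c$ if $\Pi(H_{gj}\mid Y)\to0$ in probability, uniformly over the pairs $(g,\theta)$ in (1). The next result separates adjustment by the prior from adjustment by the loss.

**Theorem 2.** *In the setting of Theorem 1, suppose $\alpha\to0$, and consider proper priors.*

*(i) Let $\tau\in(0,1)$ be fixed. If the threshold rule has level $\alpha$, then the posterior does not confirm signals of type $j$ and any size $c<\Lambda_j$. Under the priors of Theorem 1.ii, the threshold rule eventually has level $\alpha$, and every size $c>\Lambda_j$ is confirmed.*

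*(ii) Let $\tau\to0$, however slowly. There are priors under which the threshold rule eventually has level $\alpha$, and has $\mathrm{Pow}_j(c)\to1$ for every $j$ and every $c>1$. In particular, these signals are confirmed.*

The priors in part (ii) give every null hypothesis a small posterior probability whatever the data, so protection against false signals relies on the extreme threshold. For fixed $\tau<1/(em)$, the same construction flags signals of size $c>\{1-\log(1-em\tau)\}^{1/2}$ with probability tending to one. Part (i) therefore cannot be strengthened, for general $\tau$, from confirming to merely flagging.

### 2.4 A finite-sample barrier

Theorem 1 holds the size of a group fixed. When that size grows, the cost can be much larger than any power of $p$, even at a fixed level and with bounded condition number.

Let $X$ be the $k\times k$ lower-triangular matrix with $1$ on the diagonal, $4/3$ and $4/9$ on the first two subdiagonals, and zeros elsewhere. Thus $X=(I+\frac23J)^2$, where $J$ is the lower shift, and the singular values of $X$ lie in $[1/9,\,25/9]$ for every $k$.

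**Theorem 3.** *Suppose $k\ge4$, and that $Y_g\sim\mathcal N(X\beta_g,I_k)$ independently for $g=1,\dots,M$, so there are $p=kM$ variables. For every score rule of level $\alpha$, there is a parameter at which some coefficient lies at least*

$$\frac{k\,(4/3)^{k-1}}{50\,M^{3/2}}$$

*standard errors from zero, and is flagged with probability at most $\alpha+k/M$.*

Take $M=\lceil k/\epsilon\rceil$ for fixed $\epsilon>0$. For large $k$, a coefficient of at least $\exp(\sqrt{\epsilon p}/4)$ standard errors is then flagged with probability at most $\alpha+\epsilon$. Power $\alpha$ is available without looking at the data, while Bonferroni's method needs only about $\sqrt{2\log p}$ standard errors. Applied to posterior draws of level $\alpha$, the theorem bounds the expected inclusion probability of that coefficient by $\alpha+\epsilon$.

## 3 Illustration: Some standard designs

Consider an ordered, linearly independent subfamily of the $v_j$. Factor its correlation matrix as $\Psi D\Psi^T$, with $D$ diagonal and $\Psi=(\psi_{il})$ unit lower triangular, and define

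$$z_1=1,\qquad z_i=1+\sum_{l<i}|\psi_{il}|\,z_l.\tag{6}$$

**Proposition 1.** *The $i$'th member of the subfamily has $\Lambda_i\ge2z_i-1$. In addition:*

*(a) If $m=2$, then $\Lambda_j=1+2|\rho_{12}|$. In general, $\Lambda_j=1$ if and only if $\rho_{ij}=0$ for all $i\ne j$.*

*(b) If $\bar\rho=\max_j\sum_{i\ne j}|\rho_{ij}|<1$, then $\Lambda_j\le(1+\bar\rho)/(1-\bar\rho)$.*

*(c) If all correlations equal $\rho\in[0,1)$, then $\Lambda_j\ge1+2(m-1)\rho$. If $\rho_{ij}=\rho^{|i-j|}$, then $\Lambda_m\ge\sum_{t=0}^{m-1}(2|\rho|)^t$.*

*(d) In Case 2, $\Lambda_j=k-1$. The same holds if only the $k-1$ comparisons with a control are tested.*

*(e) In Case 1, if $X$ is $n\times m$ with independent standard Gaussian entries and $m\le n/2$, then $E\log\Lambda_j\ge\{\sqrt{2/\pi}-o(1)\}\,m/\sqrt n-O(1)$ as $n\to\infty$.*

Standardized signals grow as the square root of the sample size. Hence $\Lambda_j^2$ is the asymptotic sample-size multiplier of the best prior relative to Bonferroni's method. Table 1 lists some values. Eleven is the size of the largest body system in Berry and Berry's trial; the correlations are hypothetical.

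| Hypotheses within a group | $\max_j\Lambda_j$ | Sample-size multiplier |
|---|---|---|
| Independent tests | 1 | 1 |
| Two tests, $\rho=0.5$ | 2 | 4 |
| All pairs among five means | 4 | 16 |
| Eleven tests, common correlation $0.2$ | $\ge5$ | $\ge25$ |
| Eleven tests, $\rho_{ij}=0.5^{\lvert i-j\rvert}$ | $\ge11$ | $\ge121$ |
| Eleven tests, $\rho_{ij}=0.7^{\lvert i-j\rvert}$ | $\ge98$ | $\ge9{,}700$ |

Table 1: Asymptotic worst-case cost of selecting the highest-probability model under the best prior.

The proof of Theorem 1.ii needs only a norm on $V$ that satisfies (4), and it yields that norm's value at $v_j$ as the boundary. In Case 2, the norm $2^{-1/2}\sum_{i<l}|\theta_i-\theta_l|$ qualifies and takes the value $k-1$. Substituting it into (5) gives a closed-form optimal prior for partition analysis.

## 4 Conclusions

For independent Gaussian tests, a suitable prior adjusts for multiplicity with no first-order loss of power. For dependent tests, the highest-probability model pays the factor $\Lambda_j$ under the best prior, and no hierarchy or calibration of Bayes factors can lower it. The reason is that a comparison between models that omit a variable cannot use the data that would correct for the omission. Adjustment by the prior and adjustment by the loss are therefore not interchangeable.

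The results concern error control at every parameter value, including those with signals of intermediate size. They are compatible with consistency theorems that assume all nonzero signals are large, and with optimality on average over a correctly specified prior. They do not cover unknown variances, priors estimated from the data, or control of the false discovery rate. For posterior draws, $\Lambda_j$ is proved to be a lower bound, but its attainability remains open. It is also open whether the exponent $\sqrt p$ obtained from Theorem 3 can be improved.

## A Appendix

*Proof.* (LEMMA 1) The length of a path with given indices is a seminorm in its starting point. Prefixing the step $P_j$ gives (4), which implies $h>0$ on $V\setminus\{0\}$. Finiteness is known (Güntürk and Thao, 2019); a short proof follows.

Components in $V^\perp$ never move, so take $x\in V$. The claim, by induction on $m$, is that there are $C<\infty$ and $q<1$ such that every path from $x$ has length at most $C|x|$, and every path using all the hyperplanes ends at norm at most $q|x|$. This is trivial for $m=0$. Let $C'$ and $q'$ serve for all proper subfamilies. Cut a path into rounds, each ending as soon as every hyperplane has been used.

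Consider a complete round that starts at $x$ and ends with $P_j$. Write $x=x'+w$, where $x'$ lies in the span $V'$ of the other normals and $w\perp V'$. Before the last step the position is $x''+w$, with $|x''|\le q'|x'|$. The squared norm therefore falls by at least

$$\Delta=(1-q'^2)|x'|^2+\langle v_j,x''+w\rangle^2 .$$

Since $w$ is a multiple of the component of $v_j$ orthogonal to $V'$,

$$|w|\le C_1|\langle v_j,w\rangle|\le C_1\{|\langle v_j,x''+w\rangle|+|x'|\}.$$

Hence $|x|^2\le C_2\Delta$, with constants depending only on the family, and this supplies $q$. Every round, complete or not, has length at most $C'+1$ times its initial norm. Summing a geometric series supplies $C$. ∎

*Proof.* (THEOREM 1.i) Passing to subsequences, assume either that $\alpha\to0$, or that $\alpha$ is bounded away from zero. In the latter case $M\to\infty$.

*Step 1: A walk.* Choose $\eta\in(0,1)$ and a projection path from $v_j$ whose length $\ell$ satisfies $(1-\eta)\ell\ge c$. List its indices, in order of use, as $j_N,\dots,j_1$, with $N\ge1$. For signs $\epsilon_t$, put

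$$x_0=0,\qquad x_t=P_{j_t}x_{t-1}+\epsilon_tv_{j_t}.$$

Then $x_t\in V$, and $x_t-x_{t-1}$ is a multiple of $v_{j_t}$. Also

$$\langle v_j,x_N\rangle=\sum_{t=1}^N\epsilon_t\langle P_{j_{t+1}}\cdots P_{j_N}v_j,\ v_{j_t}\rangle .$$

The absolute values of these terms are the step lengths of the chosen path, so the signs can be chosen to make the sum equal $\ell$. Set $a=(1-\eta)u$ and write $ax_t=\vartheta_t+\delta_t$, where $\vartheta_0=\delta_0=0$ and, for $t\ge1$,

$$\vartheta_t=aP_{j_t}x_{t-1}\in H_{j_t},\qquad\delta_t=a\epsilon_tv_{j_t}.$$

*Step 2: Hiding the walk among the groups.* Draw labels $T_1,\dots,T_M$ independently and uniformly from $\mathcal T=\{0,\dots,N\}$. Let $Y_g=\vartheta_{T_g}+Z_g$, with independent standard Gaussian $Z_g$, and let $\mathbb P$ be the joint law of the labels, the data, and $U$. Let $\mathcal E$ be the event that the rule flags some $H_{gl}$ with $\vartheta_{T_g}\in H_l$. Any rule of level $\alpha$ has $\mathbb P[\mathcal E]\le\alpha$.

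Fix an integer $r\ge1$, taking $r=1$ if $\alpha\to0$. Take $r$ disjoint sets $I_1,\dots,I_r$, each of $\lfloor M/r\rfloor$ groups, and independently draw $G_i$ uniformly from $I_i$. For $s\in\mathcal T^r$, replace the label of group $G_i$ by $s_i$ and its data by $ax_{s_i}+Z_{G_i}$, for each $i$. Call the resulting data $Y^s$, and the resulting law of labels, data, and $U$, $\mathbb Q_s$. Then $d\mathbb Q_s/d\mathbb P=\prod_iL_i$, with independent mean-one factors

$$L_i=\frac1{|I_i|}\sum_{g\in I_i}|\mathcal T|\,1\{T_g=s_i\}\exp\{\langle\delta_{s_i},Z_g\rangle-\tfrac12|\delta_{s_i}|^2\}.$$

The inequality of von Bahr and Esseen (1965) states that $E|\sum\xi_g|^q\le2\sum E|\xi_g|^q$ for independent centered variables and $1\le q\le2$. Since $\alpha/M=me^{-u^2/2}$ and $(1+\eta)(1-\eta)^2<1$, it gives

$$\alpha^\eta E|L_i-1|^{1+\eta}\le C(\alpha/M)^\eta\exp\{\eta(1+\eta)a^2/2\}\to0 .$$

If $r=1$, Hölder's inequality bounds $\mathbb Q_s[\mathcal E]-\mathbb P[\mathcal E]$ by the $(1+\eta)$'th root of the left side. If $\alpha$ is bounded away from zero, each $L_i\to1$ in mean, so the total variation distance between $\mathbb Q_s$ and $\mathbb P$ vanishes. In both cases,

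$$\mathbb Q_s[\mathcal E]\le\alpha+o(1)\quad\text{for every }s.\tag{7}$$

*Step 3: Counting.* Fix the original labels, the $Z_g$, the $G_i$, and $U$. Let $F^s$ be the model selected at $Y^s$. Call $s$ *good* if, for every $i$:

a. when $s_i=0$, nothing in group $G_i$ is flagged;

b. when $s_i=t\ge1$, the hypothesis $H_{G_i,j_t}$ is not flagged;

c. when $s_i=N$, the hypothesis $H_{G_i,j}$ is flagged.

Draw an arc $s\to s'$ when $s'\ne s$ and every $s'_i\in\{s_i,s_i-1\}$ modulo $N+1$. Suppose $s$ is good and $s\to s'$. In a group whose label changes, $Y^s-Y^{s'}$ is a multiple of $v_{j_t}$ if $s_i=t\ge1$, and lies in $V$ if $s_i=0$. By (a) and (b), $Y^s-Y^{s'}$ is orthogonal to $F^s$. The model $F^s$ thus has the same score at both data sets. Consequently the winning pair (score, tie-breaking rank) does not decrease along the arc, in lexicographic order.

On a directed cycle of good states, the selected model would therefore be constant. But some coordinate of such a cycle passes through both $0$ and $N$, so that (a) contradicts (c). The good states thus contain no directed cycle.

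Let $A$ be the $(N+1)\times(N+1)$ matrix with $A_{tt}=1$ and $A_{t,t-1}=-1$ cyclically, and zeros elsewhere. It has rank $N$, so $A^{\otimes r}$ has rank $N^r$. The off-diagonal entries of $A^{\otimes r}$ vanish except on arcs. In a topological order of the good states, the corresponding principal submatrix is triangular with unit diagonal. Hence there are at most $N^r$ good states.

*Step 4: Conclusion.* Draw $s$ uniformly, independently of everything else. By (7), (a) or (b) fails with probability at most $\alpha+o(1)$. Given $s$, the labels, and the $G_i$, the vector $Y^s$ is Gaussian with identity covariance. If $s_i=N$, its mean satisfies $\langle v_j,\theta_{G_i}\rangle=a\ell\ge cu$. Therefore

$$\Big(\frac N{N+1}\Big)^r\ge P[s\text{ is good}]\ge1-\alpha-o(1)-\frac r{N+1}\{1-\mathrm{Pow}_j(c)\}.$$

If $\alpha\to0$, the choice $r=1$ gives $\mathrm{Pow}_j(c)\to0$. Otherwise take $r=\nu(N+1)$, for a positive integer $\nu$, to obtain

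$$\limsup\mathrm{Pow}_j(c)\le1-(1-\bar\alpha-e^{-\nu})/\nu .$$

This is less than one for large $\nu$, and equals $\bar\alpha+e^{-1}$ at $\nu=1$. ∎

*Proof.* (THEOREM 1.ii) An independent Gaussian prior on $V^\perp$ factors out of all model probabilities, so assume $V=\mathbb R^d$. Work within one group, with data $y$, and write $y_j=\langle v_j,y\rangle$. Fix $\eta>0$ and set $b=(1+\eta)u$. Choose $K$ with $h(x)\le K|x|$, and let $\Gamma$ be the maximum of $1/|P_Fv_j|$ over pairs with $F\not\subset H_j$. Use the prior (5), which is proper by Lemma 1, with

$$\kappa=C+2,\qquad C=\max\{2K\Gamma(1+\eta)/\eta,\ \Gamma^2\}.$$

Let $f(\theta)=\frac12|y-\theta|^2+bh(\theta)$, and let $\theta_F$ minimize $f$ over $F$. For $x\in F$,

$$\tfrac12|x|^2\le f(\theta_F+x)-f(\theta_F)\le\tfrac12|x|^2+2bK|x|.\tag{8}$$

The lower bound is strong convexity. For the upper bound, note that $f(\theta_F+x)+f(\theta_F-x)\le2f(\theta_F)+|x|^2+2bK|x|$, and apply the lower bound at $-x$. By (8), $\log\int_Fe^{-f}d\lambda_F=-f(\theta_F)+O(\log b)$ uniformly in $y$.

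Put

$$D_F=f(\theta_F)-\min_{\mathbb R^d}f,\qquad R_F=b\kappa^{\operatorname{codim}F}-D_F,$$

and call $F$ *competitive* if $R_F\ge\max_{F'}R_{F'}-b/2$. Since $\lambda_F$ is concentrated on $F^\circ$, the other models have total posterior probability at most $\exp\{-b/2+O(\log b)\}$, uniformly in $y$. For large $b$, every highest-probability model is thus competitive. Comparison with $\mathbb R^d$ shows that a competitive model satisfies

$$D_F\le b\kappa^{\operatorname{codim}F}.\tag{9}$$

*No competitive model flags $j$ when $|y_j|\le u$.* Suppose $F\not\subset H_j$ is competitive, and let $\gamma=\langle v_j,\theta_F\rangle$. By (4),

$$D_F\ge f(\theta_F)-f(P_j\theta_F)\ge(b-u)|\gamma|+\tfrac12\gamma^2 .$$

The displacement $x=-\gamma P_Fv_j/|P_Fv_j|^2$ lies in $F$, has $|x|\le\Gamma|\gamma|$, and carries $\theta_F$ into $F'=F\cap H_j$. By (8), $D_{F'}-D_F\le CD_F$. Then (9) gives

$$R_{F'}-R_F\ge b\kappa^{\operatorname{codim}F}(\kappa-1-C)\ge b,$$

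which contradicts competitiveness.

*Every competitive model flags $j$ when $|y_j|$ is large.* If $F\subset H_j$, then

$$f(\theta_F+tv_j)\le f(\theta_F)-ty_j+\tfrac12t^2+b\Lambda_j|t| .$$

Minimizing over $t$ gives $D_F\ge\frac12(|y_j|-b\Lambda_j)_+^2$. If $F$ is also competitive, (9) forces $|y_j|\le b\Lambda_j+(2b\kappa^d)^{1/2}$. This is less than $(1+2\eta)\Lambda_ju$ for large $u$.

Thus, for each $\eta$, once $u$ is large the following hold for all $y$ and $j$:

- If $|y_j|\le u$, the highest-probability model does not flag $j$, and $\Pi(H_j\mid y)\ge1-\eta$.
- If $|y_j|\ge(1+2\eta)\Lambda_ju$, it flags $j$, and $\Pi(H_j\mid y)\le\eta$.

Let $\eta\to0$ slowly enough that both statements hold, and use the product prior across groups. The posterior is then also a product. A false flag requires some true hypothesis to have $|\langle v_j,Y_g\rangle|>u$, an event of probability at most $pe^{-u^2/2}=\alpha$. The second statement gives $\mathrm{Pow}_j(c)\to1$ for $c>\Lambda_j$. ∎

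*Proof.* (THEOREM 2) The positive assertion in (i) follows from the two statements that end the preceding proof.

For the negative assertion, extend the walk of Step 1 by $x_{-t}=-x_t$, $\vartheta_{-t}=-\vartheta_t$, and $\delta_{-t}=-\delta_t$. Apply Step 2, which is valid for any rule, with $\mathcal T=\{-N,\dots,N\}$, $r=1$, and $G=G_1$. Let $B(y)$ be the integral in (2) taken over the whole space, and $B_l(y)$ the same integral over $H_{Gl}$. Thus $\Pi(H_{Gl}\mid y)=B_l(y)/B(y)$. By (7) and a union bound, with probability tending to one,

$$B_j(Y^0)\ge\tau B(Y^0),\qquad B_{j_t}(Y^{\pm t})\ge\tau B(Y^{\pm t})\quad(1\le t\le N).$$

Moving the data of group $G$ along $v_{j_t}$ does not change $B_{j_t}$. Hence $\tau B(Y^{\pm t})\le B(Y^{\pm(t-1)})$, and so $B(Y^{\pm N})\le\tau^{-N}B(Y^0)$. Since $Y^0$ is the midpoint of $Y^N$ and $Y^{-N}$, the Cauchy–Schwarz inequality gives $B_j(Y^N)B_j(Y^{-N})\ge B_j(Y^0)^2$. Therefore

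$$\Pi(H_{Gj}\mid Y^N)\ge\frac{B_j(Y^0)^2}{B(Y^{-N})B(Y^N)}\ge\tau^{2N+2}$$

with probability tending to one. Conditioning on suitable values of the labels and $G$ produces pairs $(g,\theta)$ in (1) along which confirmation fails.

For (ii), suppose $\tau<1/(em)$ and $u^2>2$. Define $\sigma$ by $\sigma^2/(1+\sigma^2)=2/u^2$, and put $\omega=e\tau/(1-em\tau)$. Independently in each group, use a mixture of $\mathcal N(0,\sigma^2I)$, with relative weight one, and the $\mathcal N(0,\sigma^2P_j)$, each with relative weight $\omega/\sqrt{1+\sigma^2}$. Since the hyperplanes are distinct,

$$\Pi(H_j\mid y)=\frac{\omega\exp(-y_j^2/u^2)}{1+\omega\sum_i\exp(-y_i^2/u^2)} .$$

When $|y_j|\le u$, this is at least $\omega/\{e(1+m\omega)\}=\tau$, which gives level $\alpha$. It is less than $\tau$ when $y_j^2>u^2\{1-\log(1-em\tau)\}$, which gives the stated power. ∎

*Proof.* (THEOREM 3) Put $\eta=k/(2M^{3/2})$, and let $\mu\in\mathbb R^k$ have entries $\mu_i=\eta(4/3)^{i-1}$. For $1\le t\le k-1$, let $\mu^t$ be $\mu$ with its first $t-1$ entries set to zero, and let $\beta^t=X^{-1}\mu^t$. Let $\beta^0$ be $\beta^1$ with its first entry, $\eta$, set to zero, and put $\mu^0=\mu$. Forward substitution shows that

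$$\beta^t_i=0\quad\text{if }i<t\text{ or }i=t+1,\qquad0\le t\le k-1.\tag{10}$$

Also $|X\beta^0-\mu^0|\le2\eta$. The last entry of $X\beta^0$ is $\mu_k$, because $k\ge4$. The rows of $X$ sum to at most $25/9$, and standard errors are at most $9$. Hence some entry of $\beta^0$ lies at least $\mu_k/25$ standard errors from zero, which is the size asserted.

For $s\in\{0,\dots,k-1\}^M$, consider the parameter $(\beta^{s_1},\dots,\beta^{s_M})$ and the idealized data $Y^s_g=\mu^{s_g}+Z_g$. Gaussian laws with identity covariance and means $\Delta$ apart are within $\Delta/2$ in total variation. The law of $Y^s$ is therefore within $\eta\sqrt M=k/(2M)$ of the true law at this parameter.

Fix $Z$ and $U$. Let $t_g(F)$ be the first variable that $F$ includes in group $g$, with $t_g(F)=\infty$ if there is none. Call $F$ *feasible* for $s$ if $t_g(F)\ge s_g$ for all $g$. Since $X$ is lower triangular, a feasible model has $P_FY^s=P_FY^{(0,\dots,0)}$. Its score is thus the same at every $s$ for which it is feasible.

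Let $F^*(s)$ be the best feasible model. Call $s$ *clean* if $t_g(F^*(s))\ne s_g+1$ for all $g$. By (10), if the rule makes no false flag at $Y^s$, then it selects $F^*(s)$ and $s$ is clean.

For clean $s$, let $\mathcal D(s)$ be the set of groups with $s_g=0$ and $t_g(F^*(s))<\infty$. Given $\mathcal C\subset\mathcal D(s)$, form $s'$ by raising $s_g$ to $t_g(F^*(s))-1\in\{1,\dots,k-1\}$ for each $g\in\mathcal C$. This shrinks the feasible set but leaves $F^*(s)$ in it, so $F^*(s')=F^*(s)$. It follows that

$$\mathcal C=\{g:\ t_g(F^*(s'))=s'_g+1\}.$$

Thus $s'$ determines both $\mathcal C$ and $s$, whence $\sum_{s\text{ clean}}2^{|\mathcal D(s)|}\le k^M$. Now draw $s$ uniformly. Since $n\le2^{n-1}$ for integers $n\ge0$,

$$E\big[\,|\mathcal D(s)|\,1\{s\text{ is clean}\}\big]\le1/2 .$$

Let $\mathcal A_g$ be the event that the rule, applied to $Y^s$, flags something in group $g$ and makes no false flag anywhere. The last display implies $\sum_gP[s_g=0,\ \mathcal A_g]\le1/2$. Since $P[s_g=0]=1/k$, there are $g$ and $s$ with $s_g=0$ and $P[\mathcal A_g\mid s]\le k/(2M)$. At the corresponding true parameter, anything in group $g$ is flagged with probability at most $\alpha+k/(2M)+k/(2M)$. ∎

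*Proof.* (PROPOSITION 1) Orthogonalize the subfamily, without normalizing, as $v_i=e_i+\sum_{l<i}\psi_{il}e_l$. Write $\xi_l(x)=\langle e_l,x\rangle/|e_l|^2$, and let $Q_i$ project onto the orthogonal complement of $e_1,\dots,e_i$. The claim is that

$$h(x)\ge\sum_{l\le i}z_l|\xi_l(x)|+h(Q_ix).\tag{11}$$

This is trivial for $i=0$. Given (11) for $i-1$, it suffices to treat $x=Q_{i-1}x$. Let $\gamma=\langle v_i,x\rangle=|e_i|^2\xi_i(x)$. Apply (4), and then the inductive hypothesis to $x-\gamma v_i$, to obtain

$$h(x)\ge z_i|\gamma|+h(x-\gamma e_i).$$

Each repetition multiplies $\xi_i$ by $1-|e_i|^2\in[0,1)$. The values $|\gamma|$ sum to $|\xi_i(x)|$, and the iterates tend to $Q_ix$. Continuity of $h$ proves (11). Taking $x=v_i$ gives $\Lambda_i\ge2z_i-1$.

(a) With two hyperplanes, only alternating paths matter. From $v_1$, the path that starts with $P_1$ has length one. The paths that start with $P_2$ have lengths increasing to $|\rho|+(1-\rho^2)\sum_{t\ge0}|\rho|^t=1+2|\rho|$. In general, this shows $\Lambda_j>1$ if some $\rho_{ij}\neq0$. Otherwise, all other projections fix $v_j$, and $\Lambda_j=1$.

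(b) A step of length $\ell$ lowers $\sum_i|\langle v_i,x\rangle|$ by at least $(1-\bar\rho)\ell$. At $x=v_j$, this sum is at most $1+\bar\rho$.

(c) For common correlation, $\psi_{il}=\rho/\{1+(l-1)\rho\}$, so $z_i=1+(i-1)\rho$, and any variable may be placed last. In the autoregressive case, $\psi_{il}=\rho^{i-l}$, so $2z_i-1=1+2|\rho|(2z_{i-1}-1)$.

(d) A projection averages two coordinates. It removes from $2^{-1/2}\sum_{i<l}|x_i-x_l|$ a term equal to the step length and, by convexity, does not increase the sum of the other terms. At $x=v_j$ the whole sum equals $k-1$, so $\Lambda_j\le k-1$. Comparisons with a control have common correlation $1/2$, so (c) gives the reverse inequality for both families.

(e) Factor $(X^TX)^{-1}=\tilde\Psi\tilde D\tilde\Psi^T$, and let $\sigma_i^2$ be its diagonal entries, so that $\psi_{il}=\tilde\psi_{il}\sigma_l/\sigma_i$. The vector $(-\tilde\psi_{il})_{i>l}$ holds the least-squares coefficients of the column $X_l$ on the later columns. Given those columns, $\tilde\psi_{il}$ is centered Gaussian with variance at least $|X_i|^{-2}$.

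Put $\zeta_m=1$, $\zeta_l=\sum_{i>l}\zeta_i|\tilde\psi_{il}|$, and $W_l=\sum_{i\ge l}\zeta_i$. Expanding (6) gives

$$z_m=\sum_l\zeta_l\sigma_l/\sigma_m\ \ge\ W_1/(\sigma_m\max_i|X_i|).$$

The ratio $W_l/W_{l+1}$ is an average of the $1+|\tilde\psi_{il}|$, with weights determined by the later columns. Gaussian concentration gives $E\max_i|X_i|\le R=\sqrt n+\sqrt{2\log m}$, and $E\sigma_m^2=1/(n-m-1)$. Jensen's inequality now yields, for a standard Gaussian $\xi$,

$$E\log z_m\ge(m-1)\,E\log(1+|\xi|/R)-\log R+\tfrac12\log(n-m-1).$$

The assertion follows because $\Lambda_m\ge z_m$, $E|\xi|=\sqrt{2/\pi}$, and the columns are exchangeable. ∎

## REFERENCES

- Aharoni, R., Duchet, P., and Wajnryb, B. (1984). Successive projections on hyperplanes. *Journal of Mathematical Analysis and Applications*, 103:134-138.
- Alon, N. (1998). On the capacity of digraphs. *European Journal of Combinatorics*, 19:1-5.
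- Barbieri, M. M., and Berger, J. O. (2004). Optimal predictive model selection. *Annals of Statistics*, 32:870-897.
- Berger, J. O., García-Donato, G., and Pericchi, L. (2026). Objective model prior probabilities in variable selection. arXiv:2603.19728.
- Berry, S. M., and Berry, D. A. (2004). Accounting for multiplicities in assessing drug safety: a three-level hierarchical mixture model. *Biometrics*, 60:418-426.
- Blokhuis, A. (1993). On the Sperner capacity of the cyclic triangle. *Journal of Algebraic Combinatorics*, 2:123-124.
- Calderbank, A. R., Frankl, P., Graham, R. L., Li, W.-C. W., and Shepp, L. A. (1993). The Sperner capacity of linear and nonlinear codes for the cyclic triangle. *Journal of Algebraic Combinatorics*, 2:31-48.
- Chang, S., and Berger, J. O. (2016). Comparison of Bayesian and frequentist multiplicity correction for testing mutually exclusive hypotheses under data dependence. arXiv:1611.05909.
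- Duncan, D. B. (1965). A Bayesian approach to multiple comparisons. *Technometrics*, 7:171-222.
- Dupuis, P., and Ishii, H. (1991). On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics and Stochastics Reports*, 35:31-62.
- Fryer, H. R., Arning, N., and Wilson, D. J. (2025). Doublethink: simultaneous Bayesian-frequentist model-averaged hypothesis testing. arXiv:2312.17566.
- Gopalan, R., and Berry, D. A. (1998). Bayesian multiple comparisons using Dirichlet process priors. *Journal of the American Statistical Association*, 93:1130-1139.
- Güntürk, C. S., and Thao, N. T. (2019). Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. arXiv:1901.07516.
- Ji, P., and Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. *Annals of Statistics*, 40:73-103.
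- Leeb, H., and Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory*, 21:21-59.
- Meshulam, R. (1996). On products of projections. *Discrete Mathematics*, 154:307-310.
- Müller, P., Parmigiani, G., and Rice, K. (2007). FDR and Bayesian multiple comparison rules. *Bayesian Statistics 8*, Oxford: Oxford University Press, 349-370.
- Scott, J. G., and Berger, J. O. (2010). Bayes and empirical-Bayes multiplicity adjustment in the variable-selection problem. *Annals of Statistics*, 38:2587-2619.
- Spitzner, D. J. (2014). Adjusting for multiplicities in variable selection using neutral-data comparisons. Technical report, University of Virginia.
- Su, W., Bogdan, M., and Candès, E. (2017). False discoveries occur early on the lasso path. *Annals of Statistics*, 45:2133-2150.
- von Bahr, B., and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36:299-303.
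- Womack, A., and Taylor-Rodríguez, D. (2026). Bayesian multiplicity correction in the probabilistic forward stepwise framework. arXiv:2605.29189.
- Womack, A., Taylor-Rodríguez, D., and Fuentes, C. (2025). The matryoshka doll prior: principled multiplicity correction in Bayesian model comparison. *Bayesian Analysis*, doi:10.1214/25-BA1580.
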